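\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\QED}{\hfill\rule{1.5ex}{1.5ex}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bv}{\mathbf{v}}
\allowdisplaybreaks

\begin{document}
\title{The Randomness Cost of Anonymous Communications\\ with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $K$ transmitters wishes to deliver a message to a receiver without
being identified. When the transmitters cannot hear each other, this takes $K$
bits of communication and $K-1$ bits of correlated randomness per message bit.
We ask what changes with noiseless feedback, so that every transmitter hears
all earlier signals. We consider asymptotically long messages, zero error, and
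perfect anonymity against the receiver together with any $T\le K-2$
transmitters, all of whom follow the protocol. The capacity remains $1/K$, but
the minimum total correlated randomness per message bit falls to
$(T+1)(1-O(\log K/K))$, uniformly in $T$. We find it exactly in three cases:
it is $1-\frac1K$ for $T=0$, it is $2-\frac1K-\frac1{K-1}$ for $T=1$, and it
is $K-(1+\frac12+\cdots+\frac1K)$ for $T=K-2$. Thus feedback saves randomness
over the dining cryptographers scheme even under the largest possible
collusion. The minimum per transmitter is $1-\frac1K$ for every $T$. All these
values are achieved at rates approaching capacity, and the converses hold for
arbitrary schemes at any rate.
\end{abstract}

\section{Introduction}
The standard route to information theoretic sender anonymity is a secure sum.
In Chaum's dining cryptographers protocol \cite{Chaum88}, the participants
hold keys that add up to zero, everyone announces his key, and the sender adds
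his message to his announcement. Sun \cite{Sun18} determined the costs of
anonymity when $K$ transmitters reach one receiver over separate noiseless
links. The capacity is $1/K$, and a scheme that is linear or capacity
achieving needs $1$ symbol of correlated randomness per transmitter and $K-1$
in total for each message symbol. The zero-sum scheme meets all three bounds
and tolerates $K-2$ colluding transmitters.

In that model no transmitter hears any other, whereas the cryptographers sit
at one table. In this work we ask whether listening is of any use.
Equivalently, we add noiseless output feedback to the model of \cite{Sun18}.

For example, let $K=3$, and suppose, as \cite{Sun18} allows, that all
transmitters know the index $\theta$ of the desired one. His message has three
bits $w_1,w_2,w_3$, and everybody holds the same two random bits $a,b$. In the
first round, the desired transmitter encrypts two message bits, one for each
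of the others, while the others send private coin flips. In the second round,
Transmitter $i$ announces $w_i$. For $\theta=1$ the signals are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & Transmitter 1 & Transmitter 2 & Transmitter 3\\ \hline
first round & $w_2+a,\ w_3+b$ & two coins & two coins\\
second round & $w_1$ & $w_2$ & $w_3$
\end{tabular}
\end{center}
Whatever $\theta$ is, the receiver sees nine independent uniform bits and
outputs the last three. The rate is still $1/3$, and the total correlated
randomness per message bit has dropped from $2$ to $2/3$.

This scheme has an evident weakness: the helpers know whom they are helping.
One may suspect that the saving disappears once each transmitter knows only
whether he is desired, and some transmitters collude with the receiver. We
show that it does not. Against $T$ colluders, $T+1$ symbols of correlated
randomness per symbol of a long message suffice however large $K$ is, and this
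is asymptotically optimal. Even against $K-2$ colluders, the exact optimum
lies below $K-1$ by $\frac12+\cdots+\frac1K$. For $K=3$ and one colluder it is
$7/6$ rather than $2$.

The closest work besides \cite{Sun18} concerns secure summation. With one
signal per user, its total key size is $K-1$ for every collusion level
\cite{ZhaoSun}. The randomness of interactive summation is studied in
\cite{KM,GIS,Sun26}. There, private links are available and local coins are
counted, while here every signal is public and the correlated keys are
counted. Cryptogenography \cite{BJSW} studies anonymous publication by public
interaction without any keys, where only imperfect guarantees are possible.

Our schemes borrow several ideas: layered decryption from mix networks
\cite{Chaum81}, secret shared linear queries from private information
retrieval \cite{CGKS}, and one-time truth tables \cite{IKMOP}. Their keys are
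codewords of known regenerating codes \cite{Layered,YeBarg,Shah}. The converse
combines anonymity with the monotonicity argument of secret key agreement
\cite{Maurer,AC}. All the properties that we need are proved below.

{\it Notation: We write $[n]=\{1,\dots,n\}$ and
$\mathcal H_n=\sum_{i=1}^n 1/i$. For a set $\T$ of indices,
$V_\T=(V_i)_{i\in\T}$, and $V_{\bar k}=(V_i)_{i\neq k}$. Also
$Y^t=(Y_1,\dots,Y_t)$, and $X\sim X'$ means equality in distribution.}

\section{Problem Statement}\label{sec:model}
There are $K\ge2$ transmitters and one receiver. Transmitter $i$ holds
$V_i=(W_i,S_i,Z_i)$. The message $W_i$ consists of $L$ i.i.d.\ uniform symbols
of $\F_p$, the variable $S_i$ holds private coins, and $Z_i$ is a key
distributed offline by a dealer. The keys may be arbitrarily correlated, but
\begin{equation}\label{eq:ind}
W_1,\dots,W_K,\ S_1,\dots,S_K,\ (Z_1,\dots,Z_K)\quad\text{are independent,}
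\end{equation}
and their distribution does not depend on the desired index $\theta\in[K]$.
All alphabets are finite and entropies are in $p$-ary units.

Each transmitter sends $N$ symbols of $\F_p$, according to a fixed public
schedule. If the $t$-th symbol belongs to Transmitter $\pi(t)$, then
\begin{equation}\label{eq:enc}
Y_t=f_t\big(V_{\pi(t)},\,1(\theta=\pi(t)),\,Y^{t-1}\big),\qquad t\in[KN].
\end{equation}
The argument $Y^{t-1}$ is the feedback, which is not charged. A transmitter is
told only whether he is the desired one. Let $Y^{[k]}$ be the whole received
sequence when $\theta=k$. A single decoder $g$ must satisfy
\begin{equation}\label{eq:dec}
\mbox{[Correctness]}\qquad g(Y^{[k]})=W_k,\qquad k\in[K].
\end{equation}
Fix $0\le T\le K-2$. Everybody follows the protocol, but a coalition $\T$ of
at most $T$ transmitters may show its data to the receiver. For every such
$\T$ we require
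\begin{equation}\label{eq:anon}
\mbox{[Anonymity]}\qquad (Y^{[k]},V_\T)\sim(Y^{[k']},V_\T),
\qquad k,k'\notin\T.
\end{equation}
It suffices to check $|\T|=T$, because a smaller coalition that avoids $k,k'$
lies in one of size $T$ that avoids them.

The rate and the individual and total randomness sizes are
\begin{equation}
R=\frac{L}{KN},\qquad \rho=\frac{\max_i H(Z_i)}{L},\qquad
\eta=\frac{H(Z_1,\dots,Z_K)}{L}.
\end{equation}
A triple $(R,\rho,\eta)$ is achievable if for every $\epsilon>0$ some scheme
has rate at least $R-\epsilon$ and randomness sizes at most $\rho+\epsilon$
and $\eta+\epsilon$. The capacity $C$ is the supremum of $R$ over achievable
triples, and $\rho^*,\eta^*$ are the infima of $\rho,\eta$.

\section{Capacity and Randomness with Feedback}
Define
\begin{equation}
\eta_0=\sum_{t=0}^{T}\Big(1-\frac1{K-t}\Big).
\end{equation}

\begin{theorem}\label{thm}
Consider anonymous communications with feedback, $K\ge2$ transmitters and
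$0\le T\le K-2$ colluders. Every scheme satisfies
\begin{equation}\label{eq:conv}
R\le \frac1K,\qquad \rho\ge1-\frac1K,\qquad \eta\ge\eta_0 .
\end{equation}
The rate $R=1/K$ is achievable with each of the following pairs:
\begin{align}
\rho&=1-\frac1K, & \eta&=K-\mathcal H_K; \label{eq:A}\\
\rho&=1, & \eta&=T+1; \label{eq:B}\\
\rho&=1-\frac{K-T^2}{K(K-T)}, &
\eta&=(T+1)\Big(1-\frac{2K-T^2}{2K(K-T)}\Big). \label{eq:C}
\end{align}
Consequently, for every $T$ we have $C=1/K$, $\rho^*=1-1/K$ and
\begin{equation}\label{eq:unif}
\Big(1-\frac{\mathcal H_K-1}{K-1}\Big)(T+1)\le\eta^*\le T+1 .
\end{equation}
For $T\in\{0,1,K-2\}$ we have $\eta^*=\eta_0$, and $C,\rho^*,\eta^*$ are
achievable simultaneously.
\end{theorem}

The consequences follow by substitution. The pair \eqref{eq:A} equals
$(1-1/K,\eta_0)$ when $T=K-2$, and so does \eqref{eq:C} when $T\in\{0,1\}$.
The lower bound in \eqref{eq:unif} holds because the average of $1/(K-t)$ over
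$0\le t\le T$ is largest at $T=K-2$.

For $2\le T\le K-3$ we do not determine $\eta^*$ exactly. However,
$\eta_0\ge(T+1)(1-\frac1{K-T})$, so \eqref{eq:C} gives
\begin{equation}
0\le\eta^*-\eta_0\le\frac{T^2(T+1)}{2K(K-T)},
\end{equation}
and the gap is $O(K^{-2})$ for fixed $T$.

Our schemes are not linear and reach capacity only in the limit, whereas the
converse on $\eta$ in \cite{Sun18} is stated for linear or exactly capacity
achieving schemes. To confirm that the saving is due to feedback, we record
the baseline without those restrictions.

\begin{proposition}\label{prop}
If no encoder in \eqref{eq:enc} uses $Y^{t-1}$, then $\eta\ge K-1$, for every
$T\ge0$ and at every rate.
\end{proposition}

Section \ref{sec:ach} proves achievability. Sections \ref{sec:rate} and
\ref{sec:rand} prove \eqref{eq:conv}, and Section \ref{sec:nofb} proves
Proposition \ref{prop}.

\section{Proof of Theorem \ref{thm}: Achievability}\label{sec:ach}
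Each scheme begins with a short set-up stage. It gives every transmitter
private instructions that depend on $\theta$ but do not reveal it. We first
describe this stage and find conditions under which it yields anonymity. We
then give three constructions.

\subsection{From linear plans to anonymous schemes}

\begin{lemma}\label{lem:setup}
Let $\Omega$ be a random variable known to the dealer, and let
$J_i(k,\Omega)$, $i,k\in[K]$, be strings over $\F_p$ of a common length. There
is a set-up stage after which Transmitter $i$ knows $J_i(\theta,\Omega)$. The
sizes of its keys and signals depend only on $K$ and that length.

Suppose $\theta=k\notin\T$, and condition on $\Omega$ and on all messages,
coins and keys that do not belong to this stage. Then the joint distribution
of the set-up signals and the set-up keys of $\T$ depends only on
$(J_i(k,\Omega))_{i\in\T}$.
\end{lemma}

{\it Proof:} We use a one-time truth table \cite{IKMOP}. Identify $[K]$ with
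$\mathbb Z_K$. The dealer gives Transmitter $i$ an independent uniform
$d_i\in\mathbb Z_K$ and puts $d=\sum_i d_i$. Independently for each pair
$(c,i)\in\mathbb Z_K\times[K]$, he splits $J_i(c-d,\Omega)$ into $K$ random
additive shares, one for each transmitter.

First, Transmitter $i$ sends $\beta_i=d_i+i\cdot1(\theta=i)$. Everybody
computes $c^*=\sum_i\beta_i=\theta+d$. Next, for each $i$, all transmitters
other than $i$ send their shares for $(c^*,i)$. Transmitter $i$ adds his own
share and obtains $J_i(\theta,\Omega)$.

Under the stated conditioning the $\beta_i$ are i.i.d.\ uniform, and
$d_i=\beta_i$ for $i\in\T$. Fix them as well. If $c\ne c^*$ or $i\notin\T$,
the coalition misses at least one share for $(c,i)$, so the shares that it
sees are i.i.d.\ uniform. For $c=c^*$ and $i\in\T$ it sees uniform shares with
sum $J_i(k,\Omega)$. \QED

\medskip
Fix an extension field $\F$ of $\F_p$ with $|\F|\ge K^2$. A {\it block} is an
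element of $\F^\ell$, and linear combinations of blocks have coefficients in
$\F$. We will let $\ell\to\infty$. A {\it linear design} consists of the
following data, none of which depends on $\ell$.

Each message has $M$ blocks. Transmitter $j$ has a column $A_j$ of key blocks,
and $(A_1,\dots,A_K)$ is a fixed linear image of i.i.d.\ uniform blocks. There
are $KM$ {\it slots} in a fixed order, $M$ for each transmitter, and each slot
carries one block. Let $X$ be the contents of all slots.

For every $k$ there is a random {\it plan}, independent of the messages, coins
and key blocks, to be followed when $\theta=k$. It marks each slot $e$ of each
Transmitter $j\ne k$ as idle or active.
\begin{itemize}
\item An idle slot carries a fresh uniform block of private coins.
\item An active slot carries $q_e(X)+u_e$, where $q_e$ is a linear form in the
earlier slots. The {\it pads} $u_e$ of Transmitter $j$, listed in slot order,
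form the column $P_jA_j$. The plan specifies the forms $q_e$ and the matrix
$P_j$.
\end{itemize}
The plan also expresses each slot of Transmitter $k$ as a linear function of
$W_k$, $A_k$ and the earlier slots. Finally, one fixed decoder must recover
$W_k$ from $X$, for every $k$ and every plan.

\begin{lemma}\label{lem:plan}
Suppose that a linear design satisfies the following conditions for every $\T$
with $|\T|=T$.
\begin{enumerate}
\item[(a)] The joint distribution of the marks and forms on the slots of $\T$
is the same for all $k\notin\T$.
\item[(b)] For every $k\notin\T$ and every plan, the pads of the transmitters
outside $\T\cup\{k\}$ are i.i.d.\ uniform and independent of $A_\T$.
\item[(c)] Some blocks of $A_\T$ can be declared {\em free}, in a way that
depends only on $\T$, with two properties. The free blocks are i.i.d.\ uniform
and independent of the rest of $A_\T$. For every $k\notin\T$ and every plan,
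the pads of each $j\in\T$ are linearly independent combinations of his free
blocks.
\end{enumerate}
If each $A_j$ has at most $\alpha$ blocks and all keys together are generated
by $\mu$ blocks, then the triple $(1/K,\alpha/M,\mu/M)$ is achievable.
\end{lemma}

{\it Proof:} The dealer draws independent uniform invertible matrices $G_j$
and gives Transmitter $j$ the key $G_jA_j$ in place of $A_j$. Let $\Omega$
consist of these matrices and one plan for each $k$. Apply Lemma
\ref{lem:setup} with the following instructions. For $j\neq k$, the string
$J_j(k,\Omega)$ lists the marks and forms of Transmitter $j$ and the matrix
$P_jG_j^{-1}$. The string $J_k(k,\Omega)$ lists the whole plan and $G_k$. All
transmitters can now follow the plan.

The sizes of $\Omega$ and of the set-up stage do not grow with $\ell$. Hence
\[
N=L+O(1),\qquad H(Z_j)\le \frac{\alpha L}{M}+O(1),\qquad
H(Z_1,\dots,Z_K)\le\frac{\mu L}{M}+O(1).
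\]
It remains to prove anonymity. By Lemma \ref{lem:setup}, it suffices to show
that
\begin{equation}\label{eq:view}
\big(J_\T,\ (G_jA_j)_{j\in\T},\ W_\T,\ S_\T,\ X\big)
\end{equation}
has the same distribution for all $k\notin\T$.

{\it The slots.} Fix $\Omega$, all key blocks, all coins and $W_{\bar k}$. The
$M$ slots of Transmitter $k$ are then a function of $W_k$. They determine all
of $X$, and hence $W_k$, so this function is a bijection. Therefore these
slots are uniform and independent of everything that we fixed.

Now condition only on $(\Omega,A_\T,W_\T,S_\T)$. By (b) and the previous
paragraph, the slots of $k$, together with the idle blocks and pads of the
transmitters outside $\T\cup\{k\}$, are i.i.d.\ uniform. Each slot outside
$\T$ equals its own block from this list plus a function of earlier slots.
Each slot of $\T$ is a function of earlier slots. By induction along the slot
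order, the slots outside $\T$ are i.i.d.\ uniform under our conditioning. The
slots of $\T$ are computed from these and from the other entries of
\eqref{eq:view}, by a rule that does not involve $k$.

{\it The instructions and keys.} The pair $(W_\T,S_\T)$ is independent of the
first two entries of \eqref{eq:view}, so only those two entries remain. Let
$P_j,P_j'$ be matrices of the same size and of full row rank, both supported
on the free blocks of $j\in\T$. Then $P_j'=P_jE_j$ for an invertible $E_j$
that mixes the free blocks and fixes the others. With $G_j'=G_jE_j^{-1}$,
\begin{equation}
(G_jA_j,\ P'_jG_j^{-1})_{j\in\T}
=(G_j'E_jA_j,\ P_jG_j'^{-1})_{j\in\T}
\sim(G_jA_j,\ P_jG_j^{-1})_{j\in\T},
\end{equation}
because $(E_jA_j)_{j\in\T}\sim A_\T$ by (c). Thus, given the plan, the
distribution of this tuple depends only on the number of active slots of each
$j\in\T$. These numbers are fixed by the marks, and (a) completes the proof.
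\QED

\subsection{The idea behind \eqref{eq:A} when $K=3$}
Give each pair of transmitters a common block $z_{ij}$. Also deal two
independent zero-sum triples, $(a+b,-a,-b)$ and $(a'+b',-a',-b')$. The keys
are generated by $3+4=7$ blocks. The message has $6$ blocks, one for each
order in which three transmitters can speak. In each order, the desired
transmitter encrypts his block for those who speak after him, and they remove
the layers in turn. For $\theta=1$ this gives the following table.
\begin{center}
\begin{tabular}{c|ccc}
speaking order & first & second & third\\ \hline
$1,2,3$ & $w_1+a+b$ & $w_1+b$ & $w_1$\\
$1,3,2$ & $w_2+a'+b'$ & $w_2+a'$ & $w_2$\\
$2,1,3$ & coins & $w_3+z_{13}$ & $w_3$\\
$3,1,2$ & coins & $w_4+z_{12}$ & $w_4$\\
$2,3,1$ & coins & coins & $w_5$\\
$3,2,1$ & coins & coins & $w_6$
\end{tabular}
\end{center}
As it stands, a helper can identify $\theta$ from the rows in which he is
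active. The general construction secretly shuffles each transmitter's slots
within each column, and it secret shares the information about which slots
belong to the same row.

\subsection{Proof of \eqref{eq:A} for arbitrary $K$}
{\it Keys.} For every $B\subseteq[K]$ with $b=|B|\ge2$, deal $(b-1)!\,(K-b)!$
independent tuples of blocks. A tuple has one block for each member of $B$ and
is uniform subject to having sum zero. There are $K!/b$ tuples of size $b$,
and each transmitter belongs to $(K-1)!$ of them. We take $M=K!$, so that
\begin{equation}
\frac{\alpha}{M}=\frac{(K-1)(K-1)!}{K!}=1-\frac1K,\qquad
\frac{\mu}{M}=\sum_{b=2}^K\frac{b-1}{b}=K-\mathcal H_K .
\end{equation}

{\it Slots.} There are $K$ rounds, numbered $K,K-1,\dots,1$ in order of time.
Each transmitter has $(K-1)!$ slots per round. The message blocks $w_e$ are
indexed by the $K!$ slots $e$ of round $1$, and the decoder outputs that
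round.

{\it Plan.} Let $\sigma$ range over the permutations of $[K]$. Independently
for each $(m,i)$, choose a uniform bijection from $\{\sigma:\sigma(m)=i\}$ to
the slots of Transmitter $i$ in round $m$. Write $e(\sigma,m)$ for the slot
assigned to $\sigma$ in round $m$.

Let $\theta=k$. For each $\sigma$ put $b=\sigma^{-1}(k)$ and
$B(\sigma)=\{\sigma(1),\dots,\sigma(b)\}$. A set $B\ni k$ of size $b\geq 2$
equals $B(\sigma)$ for exactly $(b-1)!\,(K-b)!$ permutations, and we match
these with the tuples on $B$. Let $z_{\sigma,m}$ be the block that Transmitter
$\sigma(m)$ holds in the tuple of $\sigma$. If $b=1$, put $z_{\sigma,1}=0$.

For $2\le m\le b$, let $q_{\sigma,m}$ be an independent uniform linear form in
the slots of rounds $K,\dots,m+1$. Define
\begin{equation}\label{eq:q1}
q_{\sigma,1}(X)=\sum_{m=2}^b\big(X_{e(\sigma,m)}-q_{\sigma,m}(X)\big).
\end{equation}
The slots $e(\sigma,m)$ with $m>b$ are idle. For $m\le b$,
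\begin{equation}\label{eq:chain}
X_{e(\sigma,m)}=q_{\sigma,m}(X)+z_{\sigma,m}+1(m=b)\,w_{e(\sigma,1)} .
\end{equation}
Summing \eqref{eq:chain} over $m\le b$ and using \eqref{eq:q1} gives
$X_{e(\sigma,1)}=w_{e(\sigma,1)}$. So decoding is correct.

{\it Conditions (b) and (c).} Every tuple in use contains $k$ and is used
once. Its blocks other than the block of $k$ are i.i.d.\ uniform, which gives
(b). For (c), declare free the blocks of the tuples with $B\not\subseteq\T$.

{\it Condition (a).} Let $h=h(\sigma)$ be the least $m$ with
$\sigma(m)\notin\T$. It does not depend on $k$, and $h\le b$. Call
$e(\sigma,1),\dots,e(\sigma,h)$ the {\it tail} of $\sigma$. The coalition's
slots in the tail are those with $m<h$, and all of them are active.

First fix all the bijections. Forms that belong to different permutations are
independent. If $h\ge2$, rewrite \eqref{eq:q1} as
\begin{align}
q_{\sigma,1}(X)&=\sum_{m=2}^hX_{e(\sigma,m)}
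 -\sum_{m=2}^{h-1}q_{\sigma,m}(X)-q'(X),\\
q'(X)&=q_{\sigma,h}(X)
 +\sum_{m=h+1}^b\big(q_{\sigma,m}(X)-X_{e(\sigma,m)}\big).
\end{align}
The form $q_{\sigma,h}$ does not belong to the coalition. It makes $q'$ a
uniform form in rounds $K,\dots,h+1$, independent of all $q_{\sigma,m}$ with
$m\ne1,h$. Hence the joint distribution of the coalition's forms inside the
tails depends only on the tails. Its forms outside the tails are independent
uniform forms in the earlier rounds, and are independent of those inside. Both
statements also hold when $h=1$, since the coalition then has no slot in that
tail.

Now condition only on the tails, whose distribution does not depend on $k$.
For $i\in\T$, the remaining slots of Transmitter $i$ in round $m$ are in
uniform bijection with the remaining permutations, independently over $(m,i)$.
The number of idle ones among them is
\begin{equation}
\big|\{\sigma:\ \sigma(m)=i,\ \sigma^{-1}(k)<m\}\big|=(m-1)(K-2)! .
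\end{equation}
So the idle slots form a uniform subset of this size, and the other remaining
slots receive independent uniform forms. We have described the coalition's
marks and forms without reference to $k$, which proves (a). Lemma
\ref{lem:plan} gives \eqref{eq:A}.

\subsection{Proof of \eqref{eq:B}}
Put $r=K-T-1\ge1$ and
$\bv_n(\lambda)=(1,\lambda,\dots,\lambda^{n-1})^\top$. Choose distinct
elements $\lambda_{j,v}\in\F$ for $j\in[K]$ and $v\in[r]$.

{\it The array key.} We use $r$ random codewords of the code of Ye and Barg
\cite[Construction 1]{YeBarg}, together with their repair equations.
Independently for each $a\in[r]^K$ and $s\in[r]$, draw blocks
$(c_{j,a,s})_{j\in[K]}$ uniformly subject to
\begin{equation}\label{eq:pc}
\sum_{j=1}^K\bv_r(\lambda_{j,a_j})\,c_{j,a,s}=0 .
\end{equation}
Transmitter $j$ holds the $r^{K+1}$ blocks $c_{j,a,s}$. Any $r$ of the
Vandermonde columns in \eqref{eq:pc} are independent. So the blocks of any
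$K-r=T+1$ transmitters are i.i.d.\ uniform, and they generate the whole key.

Let $a(k,v)$ be $a$ with its $k$-th entry replaced by $v$. For $\theta=k$ and
$j\neq k$, define
\begin{equation}\label{eq:xi}
\xi_{j,a}=\sum_{v=1}^r c_{j,a(k,v),a_k}.
\end{equation}
Adding the corresponding $r$ equations \eqref{eq:pc} gives
\begin{equation}\label{eq:gamma}
\gamma_a\triangleq\sum_{j\ne k}\bv_r(\lambda_{j,a_j})\,\xi_{j,a}
=-\sum_{v=1}^r\bv_r(\lambda_{k,v})\,c_{k,a(k,v),a_k}.
\end{equation}
In particular, Transmitter $k$ knows $\gamma_a$.

The $\xi_{j,a}$ satisfy (b) and (c) when used as pads. Indeed, the map
$(a,v)\mapsto(a(k,v),a_k)$ is a bijection of $[r]^{K+1}$. So the sums
\eqref{eq:xi} have disjoint supports, and (c) holds with all blocks free.
Next, given $A_\T$, the $r^{K+1}$ pads of the $r$ transmitters outside
$\T\cup\{k\}$ determine all the $\gamma_a$. By \eqref{eq:gamma} they then
determine all $r^{K+1}$ blocks of $A_k$, which are uniform given $A_\T$. Hence
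these pads are uniform given $A_\T$, and (b) holds. Multiplying pads by
nonzero constants preserves both conditions.

{\it Frames.} Let $n\le K-T$ and $a\in[r]^K$, and abbreviate
$\lambda_j=\lambda_{j,a_j}$. A {\it frame} of size $n$ and type $a$ delivers a
column $w$ of $n$ message blocks and uses $n$ slots per transmitter. First,
each Transmitter $j$ sends a column $x_j$ of $n-1$ blocks. These slots are
idle for $j\ne k$. Then each sends one block $y_j$, and the decoder outputs
$\sum_j\bv_n(\lambda_j)y_j$.

Independently for each frame, the plan draws linear forms $q_1,\dots,q_K$ in
$x=(x_1,\dots,x_K)$, uniformly subject to the identity
\begin{equation}\label{eq:query}
\sum_{j=1}^K\bv_n(\lambda_j)\,q_j(x)=\begin{pmatrix}0\\x_k\end{pmatrix}.
\end{equation}
The $K-T\ge n$ columns $\bv_n(\lambda_j)$ with $j\notin\T$ span $\F^n$. Every
choice of $q_\T$ therefore extends to the same number of solutions of
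\eqref{eq:query}. So $q_\T$ is uniform, and (a) holds.

Every transmitter sends $y_j=q_j(x)+u_j$, where $u_j$ is a pad for $j\ne k$.
By \eqref{eq:query}, decoding is correct exactly when
\begin{equation}\label{eq:frame}
\begin{pmatrix}0\\x_k\end{pmatrix}+\bv_n(\lambda_k)\,u_k
=w-\sum_{j\ne k}\bv_n(\lambda_j)\,u_j .
\end{equation}
This equation has a unique solution $(x_k,u_k)$. It remains only to ensure
that Transmitter $k$ can compute each part of the solution when he needs it.

{\it The design.} Use one array key, and one frame of size $n=r$ for each type
$a$, with $u_j=\xi_{j,a}$. The right side of \eqref{eq:frame} is $w-\gamma_a$,
which Transmitter $k$ knows from the start. Here $M=\alpha=r^{K+1}$ and
$\mu=(T+1)r^{K+1}$, so Lemma \ref{lem:plan} gives \eqref{eq:B}.

\subsection{Proof of \eqref{eq:C}}
We now enlarge the frames to size $n=r+1$. The desired transmitter is then one
equation short. He will obtain it by listening when he speaks late, and from a
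second kind of key when he speaks early.

{\it The edge key.} Following \cite{Shah}, draw a uniform codeword $(z_{ij})$
of a Reed--Solomon code whose coordinates are indexed by the unordered pairs
from $[K]$ and whose dimension is
\begin{equation}\label{eq:dim}
\binom K2-\binom r2=(T+1)\Big(r+\frac T2\Big).
\end{equation}
Transmitter $j$ holds the $K-1$ blocks $z_{ij}$, and his pad is $u_j=z_{jk}$.
The number of pairs that meet $\T\cup\{k\}$ equals \eqref{eq:dim}, so their
blocks are i.i.d.\ uniform. This gives (b). It also gives (c), with $z_{ij}$
declared free when exactly one of $i,j$ lies in $\T$.

{\it The design.} Deal $K-T$ array keys and $Tr^K$ edge keys, all independent.
For each $(a,i)\in[r]^K\times[K]$, use one frame of size $r+1$ and type $a$,
in which the $y_j$ are sent in the cyclic order $i,i+1,\dots,i-1$.

For $T$ values of $i$, Transmitter $k$ is among the first $T$ in this order.
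Each of these $Tr^K$ frames takes its pads from its own edge key. Transmitter
$k$ knows all these pads and solves \eqref{eq:frame}.

Each of the other $K-T$ values of $i$ is given its own array key, and the
frame $(a,i)$ uses the pads $u_j=\xi_{j,a}/(\lambda_j-\lambda_k)$. Define the
$r\times(r+1)$ matrix $D$ by $(Dw)_t=w_{t+1}-\lambda_kw_t$. Since
$D\bv_{r+1}(\lambda)=(\lambda-\lambda_k)\bv_r(\lambda)$, applying $D$ to
\eqref{eq:frame} gives
\begin{equation}
D\begin{pmatrix}0\\x_k\end{pmatrix}=Dw-\gamma_a .
\end{equation}
The left side is a triangular function of $x_k$ with unit diagonal, so
Transmitter $k$ can compute $x_k$ at the start. Before sending $y_k$, he hears
at least $T$ of the other $y_j$. He knows the plan, so he learns $\xi_{j,a}$
for those $j$. At most $K-1-T=r$ of the $\xi_{j,a}$ remain unknown, and he
finds them from $\gamma_a$ and the Vandermonde system in \eqref{eq:gamma}. He
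can then compute $u_k$.

Conditions (a)--(c) hold for the whole design because the keys are independent
and so are the forms of different frames. Finally,
\begin{align}
M&=K(r+1)r^K,\\
\alpha&=(K-T)r^{K+1}+Tr^K(K-1)=(Kr+T^2)\,r^K,\\
\mu&=(T+1)\Big[(K-T)r^{K+1}+Tr^K\Big(r+\frac T2\Big)\Big]
=(T+1)\Big(Kr+\frac{T^2}2\Big)r^K .
\end{align}
Since $r+1=K-T$, Lemma \ref{lem:plan} gives \eqref{eq:C}.

\medskip
{\it Remark (Private Coins): Coins are used only in idle slots, and a
transmitter has at most $M$ of those. He may fill them with blocks of his own
undesired message, at the price of exposing those blocks. The encoders are
then deterministic, as in \cite{Sun18}.}

{\it Remark (Message Length): The set-up stage is counted in $R$, $\rho$ and
$\eta$. It becomes negligible only for very long messages, and we have not
tried to reduce their length.}

\section{Proof of Theorem \ref{thm}: Converse on Rate}\label{sec:rate}
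Let $\theta=k$. Given $V_{\bar k}$, the $N$ symbols of Transmitter $k$
determine the whole received sequence, by \eqref{eq:enc} and induction on $t$.
Therefore
\begin{equation}
L\overset{\eqref{eq:ind}}{=}H(W_k\mid V_{\bar k})
\overset{\eqref{eq:dec}}{\le}H(Y^{[k]}\mid V_{\bar k})\le N,
\end{equation}
and $R\le1/K$.

\section{Proof of Theorem \ref{thm}: Converse on Randomness}\label{sec:rand}
We attribute each part of the information about the decoded message to the
transmitter whose symbol discloses it. Anonymity forces this attribution to be
the same whoever is desired. Whatever the desired transmitter does not
disclose himself must be paid for with his key.

\begin{lemma}\label{lem:conv}
For every $\T$ with $|\T|\le T$,
\begin{equation}
\sum_{k\notin\T}H(Z_k\mid Z_\T)\ge(K-|\T|-1)L .
\end{equation}
\end{lemma}

{\it Proof:} Let $W=g(Y)$, and for $\theta\notin\T$ define
\begin{equation}
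\delta_i=\sum_{t:\,\pi(t)=i}I(W;Y_t\mid Y^{t-1},V_\T).
\end{equation}
These numbers are determined by the distribution of $(Y,V_\T)$. By
\eqref{eq:anon}, they are the same for all $\theta\notin\T$. Moreover
$\delta_i=0$ for $i\in\T$, by \eqref{eq:enc}. The chain rule gives
\begin{equation}\label{eq:sum}
\sum_{i\notin\T}\delta_i=I(W;Y\mid V_\T)
\overset{\eqref{eq:ind}\eqref{eq:dec}}{=}L .
\end{equation}

Now fix $\theta=k\notin\T$, so that $W=W_k$, and put
$\Psi_t=I(V_k;V_{\bar k}\mid Y^t,V_\T)$. If $\pi(t)=k$, then $Y_t$ is a
function of $(V_k,Y^{t-1})$, and
\begin{equation}
\Psi_{t-1}=I(V_k,Y_t;V_{\bar k}\mid Y^{t-1},V_\T)\ge\Psi_t .
\end{equation}
Otherwise $Y_t$ is a function of $(V_{\bar k},Y^{t-1})$, and
\begin{align}
\Psi_{t-1}&=I(V_k;V_{\bar k},Y_t\mid Y^{t-1},V_\T)\\
&=I(V_k;Y_t\mid Y^{t-1},V_\T)+\Psi_t\\
&\ge I(W;Y_t\mid Y^{t-1},V_\T)+\Psi_t .
\end{align}
Summing over $t$ and using $\Psi_{KN}\ge0$, we obtain
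\begin{equation}
L-\delta_k\overset{\eqref{eq:sum}}{=}\sum_{i\ne k}\delta_i\le\Psi_0
\overset{\eqref{eq:ind}}{=}I(Z_k;Z_{\bar k}\mid Z_\T)\le H(Z_k\mid Z_\T).
\end{equation}
Sum this over $k\notin\T$ and apply \eqref{eq:sum} once more. \QED

\medskip
Starting from $\T=\emptyset$, Lemma \ref{lem:conv} lets us choose distinct
indices $k_0,\dots,k_T$ in turn such that
\begin{equation}
H(Z_{k_t}\mid Z_{k_0},\dots,Z_{k_{t-1}})\ge\Big(1-\frac1{K-t}\Big)L,
\qquad 0\le t\le T.
\end{equation}
The case $t=0$ gives $\rho\ge1-1/K$, and the sum over $t$ gives
$\eta\ge\eta_0$. This completes the proof of Theorem \ref{thm}.

\medskip
{\it Remark (Knowledge of $\theta$): The converse proofs work with one value
of $\theta$ at a time. They remain valid if every encoder may depend on
$\theta$ itself, as in \cite{Sun18}.}

\section{Proof of Proposition \ref{prop}: Converse without Feedback}
\label{sec:nofb}
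Let $X_i$ be the whole signal of Transmitter $i$. For each $\theta$ it is now
a function of $V_i$. Put $W=g(Y)$ and $Z=(Z_1,\dots,Z_K)$. When $\theta=i$,
the message $W=W_i$ is independent of $X_{\bar i}$ and is determined by $Y$.
Hence
\begin{equation}\label{eq:piv}
I(X_i;W\mid X_{\bar i})=L .
\end{equation}
By \eqref{eq:anon} with $\T=\emptyset$, equation \eqref{eq:piv} also holds
when $\theta=K$. Fix $\theta=K$. For $i<K$, the signal $X_i$ is independent of
$(W,X_{\bar i})$ given $Z$. Therefore
\begin{align}
H(Z)&\ge\sum_{i=1}^{K-1}I(X_i;Z\mid X_1,\dots,X_{i-1})\\
&=\sum_{i=1}^{K-1}I(X_i;Z,W,X_{i+1},\dots,X_K\mid X_1,\dots,X_{i-1})\\
&\ge\sum_{i=1}^{K-1}I(X_i;W\mid X_{\bar i})
\overset{\eqref{eq:piv}}{=}(K-1)L .
\end{align}

\section{Conclusion}
Feedback leaves the capacity of anonymous communications at $1/K$, but it
changes what the correlated randomness pays for. Without feedback the total
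size is $K-1$ even if nobody colludes. With feedback and long messages it is
about $T+1$ against $T$ passive colluders, and it equals
$\sum_{t=0}^T(1-\frac1{K-t})$ for $T\in\{0,1,K-2\}$. Whether this formula
holds for $2\le T\le K-3$ remains open. The smallest such case is
$(K,T)=(5,2)$, where Theorem \ref{thm} gives $133/60\le\eta^*\le12/5$.

\end{document}
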